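# One-Shot Cash Distribution without Collateral

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalty protocols protect a multi-party computation that moves money by making every player lock collateral on top of its stake. With $n$ players of equal stake, known general protocols ask for about $n^2$ stakes from a single player. Friolo, Massacci, Ngo and Venturi measured the cost of this capital and argued that small collateral cannot work.

We show that every one-shot game over a single currency can be played with no collateral, if winnings are protected in expectation. Our protocol tolerates $n-1$ static corruptions. It uses signatures, MPC with abort, a stateful contract, three ledger rounds and $R$ off-chain rounds. Honest executions pay exactly. Under attack, an honest player still receives the smaller of its stake and its prescribed payout. Its expected shortfall is at most $1/R$ of its largest possible profit, relative to an ideal game that the attacker may cancel before learning anything.

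For public deterministic contracts we prove matching limits, in the worst case over games and numbers of players. The rate $1/R$ is optimal, including its leading constant. The trade-off between rounds and positive collateral is determined up to a factor of two. Protection in expectation cannot be replaced by protection with certainty, and some two-stage games do need quadratic collateral.

## I. Introduction

Secure multi-party computation (MPC) lets $n$ players run an auction, a bet or the clearing of a market without showing their inputs to anybody. When the outcome redistributes their money, the task is called *secure cash distribution* [6]. Its central difficulty is fairness. A corrupted majority can learn the outcome first and walk away if it has lost, and in general this cannot be prevented [2].

The standard remedy is a *penalty protocol* [3]–[8]. Each player locks collateral on a ledger, and whoever aborts pays $q$ coins to every other player. Any of those players might have been the winner, so $q$ must cover the largest possible profit. With unit stakes this profit can be $n-1$, and the collateral $(n-1)q$ is then $(n-1)^2$.

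Friolo, Massacci, Ngo and Venturi [1] showed that locked capital has a substantial net present cost, and that many protocols spread it unevenly. They also considered making the collateral small and rejected the idea, since a losing player would abort and recover its stake [1, §VI-B].

Lotteries are a known exception. A tournament of two-player duels needs little or no collateral [9], [10], and the approach extends to weights and several prizes [11], [12]. It works because the odds are public, so the others can continue when a player leaves. If the payouts depend on private inputs, the player who leaves takes part of the outcome with it. This leads to our question:

> *Does a game whose payouts depend on private inputs need any collateral at all?*

**Our Contribution.** For one-shot games and players who value expected payouts, it does not.

*Result #1: No collateral.* We give a protocol for every efficiently computable one-shot cash game in which players deposit only their stakes (Theorem 1 and Corollary 1). As in penalty protocols, the attacker may cancel before it learns anything. Once it has learned something, an abort makes the winners raffle their combined profit, and every honest winner gets at least fair odds. This protection fails with probability $1/R$, where $R$ is the number of off-chain rounds. The bound depends neither on $n$ nor on the game.

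*Result #2: Optimality.* Consider protocols with $N\ge6$ rounds in total and a public deterministic contract. In the worst case over games, the smallest *loss* (Definition 2) achievable without collateral lies between $1/N$ and $1/(N-4)$. If each player locks an $\varepsilon$ fraction of the pot, the number of rounds needed for loss $\nu$ lies between

$$\frac{\log(1+\varepsilon/\nu)}{\log(1+2\varepsilon)}\qquad\text{and}\qquad\frac{\log(1+\varepsilon/\nu)}{\log(1+\varepsilon)}+4$$

(Corollary 2). The upper bound with collateral runs its rounds on the ledger. The lower bounds use games with many more players than rounds.

*Result #3: The two restrictions are needed.* In the same games, every protocol whose collateral is a constant multiple of the pot exposes some honest winner to essentially our raffle (Theorem 3). There is also a two-stage game that needs collateral $(n-1)^2-n$, even for a guarantee in expectation (Theorem 4).

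**Table I: Comparing protocols for $n$ players with unit stakes**

| Protocol | Games | Collateral per player | Ledger rounds | Protection |
|---|---|---|---|---|
| Multi-Lock style penalties [5], [7], [8] | all | $(n-1)^2$ | $O(1)$ | certain |
| Tournament [9] | lottery | $0$ | $O(\log n)$ | fair odds |
| Corollary 1 | all one-shot | $0$ | $3$ | in expectation, loss $1/R$ |

**Implications for Practice.** The trading scenario of [1] has 55 players. If one of them can win the whole pot, Multi-Lock asks each for $54^2=2916$ stakes of collateral. Our protocol asks for none, and with $R=10^4$ an attacker can take at most one basis point of the pot in expectation. The net present cost of collateral is zero for every player and every discount function. Stakes are still locked, over the same interval for everybody.

There are two prices. An attacker can make the winners' profits random at no cost to itself, which matters to risk-averse players. The initial MPC must also produce $O(nR)$ signatures. We have not implemented the protocol.

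**Relation to Partial Fairness.** We borrow the secret switching round and the dealer of authenticated shares from work on fairness without money [14]–[16]. General protocols of that kind need a small domain or range and very few players, and restrictions of both types are necessary [16], [17]. We avoid them because money can be paid by a lottery with the right mean, an idea familiar from micropayments [19].

Hiding from a player its position in a sequence recalls the rational secret sharing of Kol and Naor [18]. Our payout guarantee is a form of maximin fairness [13], and our lower bound uses Cleve's backup values [2]. The new ingredient is a stream of raffle tickets from which a coalition cannot tell whether it holds the winning one.

Complete fairness is possible if the ledger issues proofs of publication and one assumes witness encryption or secure hardware [20]. We use neither. Such ledgers, like timing assumptions, lie outside the model of our lower bounds.

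**Summary of Results.** In §II we fix the model, and in §III we define the guarantee. The protocol and its analysis are in §IV, and the lower bounds are in §V. We close with open problems in §VI.

## II. Security and Efficiency

### A. Cash Games

A *cash game* consists of public stakes $s=(s_1,\dots,s_n)$ with $s_i\ge0$, and a possibly randomized polynomial-time function $f$. The *pot* is $V=\sum_i s_i$. On private inputs $x_1,\dots,x_n$, the function returns a common outcome $y$ of fixed length. The outcome contains a *payout vector* $p=p(y)$ with $p_i\ge0$ and $\sum_i p_i=V$.

The game is one-shot: players supply their inputs once and receive one outcome. Amounts and probabilities are rational. We ignore transaction fees and the negligible error of sampling with fair coins.

### B. Execution Model and Assumptions

We use MPC with coins [1], [4] and universally composable (UC) simulation [21], with security parameter $\lambda$. The network is synchronous. A rushing probabilistic polynomial-time (PPT) adversary statically corrupts a set $C\ne[n]$. We write $H=[n]\setminus C$.

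The players may call a *dealer with abort* once, at the start. The dealer evaluates an efficient randomized function of their inputs and gives the corrupted players their outputs. The adversary then decides whether the honest players all get their outputs or all get $\bot$. A player that stays silent also causes an abort. This is ordinary unfair MPC, which is realizable under standard assumptions with broadcast and a common reference string [22].

Coins move only through a *contract*. This is an efficient deterministic machine that cannot create coins, and whose state and incoming messages are public. It belongs to the escrow family of [1]. In a ledger round the adversary sees the honest posts before choosing its own, but it cannot suppress them.

An *$N$-round protocol* starts with the dealer call, which counts as round 1. In rounds $2,\dots,N$ the players may send arbitrary messages and use the contract. All outputs and payments are made by the end of round $N$. A protocol without a dealer is a special case, with an empty first round.

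### C. Collateral

The *final payout* of player $P_i$ is

$$u_i=s_i+(\text{coins received})-(\text{coins deposited}).$$

Since the contract creates no coins, $\sum_i u_i\le V$.

**Definition 1 (Collateral).** A protocol for a cash game has *collateral $c$* if:

1. when everybody is honest, all players output $y\leftarrow f(x_1,\dots,x_n)$ and $u=p(y)$;
2. while $P_i$ follows the protocol, its deposits never exceed its receipts by more than $s_i+c$;
3. in every execution, each honest player ends with $u_i\ge0$.

## III. Fairness in Expectation

### A. Raffling the Profits

Fix an outcome $y$. The *profit* of $P_i$ is $g_i=\max(p_i-s_i,0)$, and the total profit is $G=\sum_i g_i\le V$. The *odds* of $P_i$ are $\alpha_i=g_i/G$, or $\alpha_i=1/n$ if $G=0$. In both cases $\alpha_iG=g_i$.

Let $p^{(w)}$ be the payout vector in which losers pay what they owe and $P_w$ takes all the profit:

$$p^{(w)}_i=\min(p_i,s_i)+G\cdot\mathbf 1[i=w].$$

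If $w$ is drawn from $\alpha$, the mean of $p^{(w)}$ is $p$.

For example, let four players stake 10 each and let $p=(16,13,10,1)$. The raffle pays $(19,10,10,1)$ with probability $2/3$ and $(10,19,10,1)$ with probability $1/3$. The third and fourth players bear no risk.

### B. The Raffle Functionality

The functionality has two parameters. The value $\varepsilon\ge0$ scales down the odds, and $\nu$ is the probability that protection fails.

> **Functionality $\mathcal F^{\varepsilon,\nu}_{\rm raffle}$**, with ideal adversary $\mathsf S$.
>
> **Input.** Receive the inputs and sample $y\leftarrow f(x_1,\dots,x_n)$ in secret. Independently declare the session *exposed* with probability $\nu$ and *protected* otherwise, and tell $\mathsf S$ which. Collect the stakes.
>
> **Cancel or open.** If $\mathsf S$ cancels, return any collected stakes and give $\bot$ to the honest players. Once all stakes are in, $\mathsf S$ may instead open the session and learn $y$. It must then settle or raffle.
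>
> **Settle.** Give $y$ to everybody and pay $p(y)$.
>
> **Raffle.** Give $\bot$ to the honest players. In a protected session, draw $J\in H\cup\{*\}$ with $\Pr[J=j]=\alpha_j/(1+\varepsilon)$ for $j\in H$. In an exposed session, set $J=*$. Send $J$ to $\mathsf S$. If $J=j$, pay $p^{(j)}$. If $J=*$, let $\mathsf S$ choose the payment among $s,p^{(1)},\dots,p^{(n)}$.

The adversary schedules these steps within the fixed duration of the protocol. All players are paid at the same time.

When $\varepsilon=0$, raffling a protected session leaves every honest player at least $p_j$ in expectation. This holds conditioned on $y$ and on everything the adversary knows when it aborts.

### C. Loss

Our lower bounds apply to a weaker requirement, which says nothing about privacy or about how aborts are handled.

**Definition 2 (Loss).** A protocol has *loss at most $\nu$* if the following holds for every PPT adversary. For all corrupted inputs $x_C$ there is a random variable $X$ whose value is $\mathtt{cancel}$, $\mathtt{void}$ or an input vector for $C$, with $\Pr[X=\mathtt{void}]\le\nu$. For all honest inputs $x_H$, all $j\in H$ and all outcomes $y$,

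$$\Pr[P_j\text{ outputs }y]\le\Pr[f(X,x_H)=y]+\Pr[X=\mathtt{void}]+\mathrm{negl}(\lambda),\tag{1}$$

$$\mathbb E[u_j]\ge s_j\Pr[X=\mathtt{cancel}]+\mathbb E\big[p_j(f(X,x_H))\big]-\mathrm{negl}(\lambda).\tag{2}$$

Here $f$ returns $\bot$ on $\mathtt{cancel}$ and $\mathtt{void}$, and $p_j(\bot)=0$. The negligible function depends only on the adversary.

The law of $X$ does not depend on $x_H$. The attacker therefore cannot make cancellation depend on who has won.

## IV. The Ticket Protocol

### A. Protocol Description

A first attempt would draw one winner from $\alpha$ and secretly give it a ticket, to be cashed after an abort. This fails, because a coalition would abort exactly when it holds the ticket.

We issue many tickets instead. From a secret round $T$ onwards, every round gives a ticket to a player freshly drawn from $\alpha$. After an abort, the earliest ticket wins. A coalition whose first ticket arrives in round 500 sees only blanks before it. It cannot tell whether those blanks came before $T$ or were tickets of honest players.

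Fix $R\ge2$ and $\varepsilon\ge0$, and define

$$S_R(\varepsilon)=\sum_{i=0}^{R-1}(1+\varepsilon)^i,\qquad \varphi(t)=\frac{(1+\varepsilon)^{t-1}}{S_R(\varepsilon)}\quad(t\in[R]).$$

The main case is $\varepsilon=0$, where $\varphi$ is uniform and $S_R(0)=R$.

> **Protocol $\Pi_{R,\varepsilon}$.**
>
> **Setup.** The players call the dealer for the following computation, and output $\bot$ if it aborts.
>
> 1. Sample $y\leftarrow f(x_1,\dots,x_n)$ and a signature key pair $(vk,sk)$. All signatures below use $sk$.
> 2. Draw $T$ from $\varphi$, independently of $y$. Draw $w_T,\dots,w_{R-1}$ independently from $\alpha$.
> 3. For $r<R$ and $i\in[n]$, let slot $(r,i)$ hold the signed *ticket* $(\mathtt{ticket},r,i,p^{(i)})$ if $r\ge T$ and $w_r=i$. Otherwise it holds a blank of the same length.
> 4. For $r<R$, let the record $M_r$ consist of the $n$ slots of round $r$, each masked by a fresh one-time pad. Let $M_R$ be the signed *settlement* $(\mathtt{settle},y)$.
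> 5. Split each $M_r$ into XOR shares $\sigma_{r,1},\dots,\sigma_{r,n}$, and sign each $(\mathtt{share},r,i,\sigma_{r,i})$.
> 6. Give $P_i$ the key $vk$, the pads of its own slots, and its $R$ signed shares.
>
> **Lock (first ledger round).** Each $P_i$ posts $vk$ and $s_i$ coins. Unless all do so with the same key, the contract refunds the coins and halts.
>
> **Release ($R$ off-chain rounds).** All players start active. In round $r$, each active player sends its signed share of $M_r$ to everybody. An active player that then has all $n$ validly signed shares *completes* the round: it reconstructs $M_r$ and, if $r<R$, unmasks its slot. Any other player becomes inactive for the rest of this phase.
>
> **Settle (second ledger round).** Whoever has the settlement posts it. If a valid settlement appears, the contract pays $p(y)$ and everybody outputs $y$.
>
> **Claim (third ledger round).** Otherwise each player outputs $\bot$ and posts its earliest ticket, if it has one. The contract pays the payout vector on the valid ticket with the smallest round number. If there is none, it refunds the stakes.

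Settle must come before Claim, so that the adversary gives up the settlement before it sees any honest ticket.

### B. Analysis of Cryptographic Fairness

**Theorem 1.** *Assume the signature scheme is existentially unforgeable under chosen-message attack, and let $n$ and $R$ be polynomial in $\lambda$. For every cash game, $\Pi_{R,\varepsilon}$ has collateral $0$. In the hybrid model with the dealer and the contract, it UC-realizes $\mathcal F^{\varepsilon,\nu}_{\rm raffle}$ with $\nu=1/S_R(\varepsilon)$, against up to $n-1$ static corruptions.*

The proof rests on one identity. Fix $y$ and a round $\tau\in[R]$. The *pattern up to $\tau$* is the sequence $v=(v_r)_{r\le\min(\tau,R-1)}$, where $v_r=w_r$ if $r\ge T$ and $w_r\in C$, and $v_r$ is blank otherwise. It records the tickets that the coalition sees. Define

$$E_j=\{T<\tau,\ w_T=j\}\quad(j\in H),\qquad E_*=\{T\le\tau\}\setminus\bigcup_{j\in H}E_j.$$

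**Lemma 1.** *For every $j\in H$ and every pattern $v$,*

$$\Pr[v,\ E_j]=\frac{\alpha_j}{1+\varepsilon}\,\Pr[v,\ 2\le T\le\tau].$$

*Proof.* Start the stream one round earlier and give the extra ticket to $P_j$:

$$(t;\,w_t,\dots,w_{R-1})\ \longmapsto\ (t-1;\,j,w_t,\dots,w_{R-1}).$$

This is a bijection from the sequences with $2\le T\le\tau$ onto those in $E_j$. It preserves the pattern, since round $t-1$ looks blank to the coalition in both cases. It multiplies the probability by $\alpha_j\varphi(t-1)/\varphi(t)=\alpha_j/(1+\varepsilon)$. ∎

*Proof of Theorem 1.* The claim about collateral is immediate from the description. For security it suffices to simulate the dummy adversary. The simulator $\mathsf S$ emulates the dealer and the contract, and forwards the corrupted players' coins in both directions. It signs a message only when it is about to disclose it.

1. *Setup and Lock.* Forward the corrupted inputs to the functionality. Generate $(vk,sk)$. Give the corrupted players $vk$, uniform pads and uniform signed shares. Cancel if the dealer is aborted or the Lock phase fails.
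2. Set $T=1$ if the session is exposed. Otherwise draw $T$ from $\varphi$ conditioned on $T\ge2$.
3. *Release round $r$.* Which honest players are active depends only on the shares delivered so far, so $\mathsf S$ knows it.
   - If some honest player is inactive, send uniform signed shares for the active ones.
   - If all are active, open the session when $r=T$, and draw $w_r$ from $\alpha$ when $T\le r<R$. For $r<R$, form $M_r$ with the corrupted slots as the dealer would make them and with uniform strings in the honest slots. For $r=R$, use the settlement. Send signed honest shares that are uniform subject to all $n$ shares adding up to $M_r$.
4. *Settle.* Post the settlement for every honest player that completed round $R$. If anybody posts a valid settlement, settle.
5. *Claim.* Let $\tau$ be the last round in which all honest players sent their shares, and let $v$ be the pattern up to $\tau$.
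   - If $T>\tau$, post nothing and cancel.
   - If $T\le\tau$, request a raffle and receive $J$. *Redraw* $(T,w)$ from the dealer's distribution given $y$, conditioned on the pattern $v$ and on $E_J$. Under the redrawn values, post each honest player's earliest ticket among the rounds it completed. Run the contract on these posts and on the adversary's. If $J=*$, tell the functionality to pay what the contract pays.

If the adversary presents a valid signature on a message that $\mathsf S$ has not signed, the simulation halts. Call this event a *forgery*.

The simulator never rewinds. The redraw is efficient, because $T$ has $R$ possible values and the $w_r$ are independent given $T$, also under the conditioning.

We compare three experiments.

- $\mathbf{Hyb}_0$ is the real execution.
- $\mathbf{Hyb}_1$ samples $(y,T,w)$ once, as the dealer does. It generates messages as $\mathsf S$ does, but without the redraw. The contract determines outputs and payments.
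- $\mathbf{Hyb}_2$ is the ideal execution.

The theorem follows from the next two lemmas. ∎

**Lemma 2.** *$\mathbf{Hyb}_0$ and $\mathbf{Hyb}_1$ are indistinguishable.*

*Proof.* Any $n-1$ shares of a record are uniform and independent of it. The pads of honest players are used once and never disclosed. Hence $\mathbf{Hyb}_1$ only postpones random choices that the real dealer makes in advance.

Until a forgery occurs, an honest player that completes round $r$ of the real execution reconstructs the true $M_r$. It therefore holds exactly the tickets prescribed by $(T,w)$. So the two experiments can be coupled to agree until a forgery.

In $\mathbf{Hyb}_1$ the key $sk$ is used only for signing. This experiment can be run with a signing oracle, so a forgery has negligible probability. ∎

**Lemma 3.** *$\mathbf{Hyb}_1$ and $\mathbf{Hyb}_2$ are identically distributed.*

*Proof.* Since $\nu=\varphi(1)$, the simulator's original $T$ has law $\varphi$ and is independent of $y$. The experiments therefore agree up to the end of the Settle phase. Both halt on a forgery, so assume there is none.

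If a settlement is posted, all honest players sent shares in round $R\ge T$. The session is then open, and both experiments settle. If $T>\tau$, no ticket or settlement is ever signed, and both refund the stakes.

In the remaining case $T\le\tau$ and nothing was settled. Let $Z$ be the environment's view, including its coins, at the end of the Settle phase. It determines $\tau$ and $v$. Every message in $Z$ was computed from $y$, from the entries of the pattern disclosed so far, and from randomness independent of $(T,w)$. In particular, an honest player's decision to continue never depends on its tickets.

Given $y$, the probability of a particular $Z$ is thus the same for all $(T,w)$ with pattern $v$, and zero for the others. So the law $\mu$ of $(T,w)$ given $Z$, $y$ and $T\le\tau$ is the dealer's law conditioned on $y$, $v$ and $T\le\tau$.

The session is protected exactly when the original $T$ is at least 2. By Lemma 1,

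$$\Pr[J=j\mid Z,\,y,\,T\le\tau]=\mu(T\ge2)\,\frac{\alpha_j}{1+\varepsilon}=\mu(E_j)\qquad(j\in H).$$

Taking complements, $J=*$ has conditional probability $\mu(E_*)$. The redrawn pair therefore has law $\mu$ again, and the Claim phase has the same distribution in both experiments.

It remains to check that the functionality pays what the contract pays. Suppose $J=j$. The redrawn values satisfy $w_T=j$ and $T\le\tau-1$. Player $P_j$ sent a share in round $\tau$, so it completed round $T$ and posts that ticket. No other ticket for a round up to $T$ has been signed, because the pattern is blank there and honest tickets are signed only when posted. The contract thus pays $p^{(j)}$.

If $J=*$, the contract pays $s$ or some $p^{(i)}$, and $\mathsf S$ may choose any of these. ∎

### C. Analysis of Payouts

**Corollary 1.** *Under the assumptions of Theorem 1, $\Pi_{R,0}$ has collateral $0$, three ledger rounds and loss at most $1/R$. Up to negligible errors, it also has the following properties.*

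1. *Every honest $P_j$ receives at least $\min(s_j,p_j(y))$.*
2. *Compare an attack with an ideal game that the coalition can only cancel blindly or play to the end. For a suitable ideal strategy, each honest $P_j$ loses at most $\max_y g_j(y)/R$ in expectation, and the coalition gains at most $V/R$.*

*Proof.* Consider the ideal execution. Let $X$ be $\mathtt{cancel}$ if $\mathsf S$ cancels, $\mathtt{void}$ if it opens an exposed session, and its submitted inputs otherwise. The simulator learns nothing about $x_H$ before opening, so the law of $X$ does not depend on $x_H$.

An outcome is delivered only in an opened session, which gives (1). In an opened protected session, $P_j$ gets $p_j$ from a settlement. From a raffle it gets at least $\min(p_j,s_j)+\alpha_jG=p_j$ in expectation. This gives (2).

Each of the vectors $s$, $p$ and $p^{(i)}$ gives $P_j$ at least $\min(s_j,p_j)$, which proves the first property.

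For the second, take the strategy that cancels when $\mathsf S$ does and otherwise plays the inputs of $\mathsf S$. Only exposed sessions cause an expected shortfall. They have probability $1/R$. In each of them $P_j$ loses at most $g_j$, and the honest players together lose at most $G\le V$. Payouts always sum to $V$, so this also bounds the coalition's gain. ∎

There is no conflict with the small-collateral theorem of [1]. Its proof lets a player who has learned of its loss recover its stake by aborting. In a protected session, such an abort starts a raffle instead.

### D. Adding a Small Collateral

For $\varepsilon>0$ the failure probability in Theorem 1 decreases exponentially in $R$, but the odds shrink by a factor $1+\varepsilon$. A small forfeit restores the mean.

**Theorem 2.** *Under the assumptions of Theorem 1, every cash game has an $(R+3)$-round protocol with collateral $\varepsilon V$ and loss at most $1/S_R(\varepsilon)$. All its rounds after the dealer call use the ledger.*

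*Proof.* Modify $\Pi_{R,\varepsilon}$ as follows. Each player locks an extra $c=\varepsilon V$, and shares are posted on the ledger. If all shares of all $R$ rounds appear, the contract reads the settlement from them, pays $p(y)$ and returns the collateral.

Otherwise, the first round with a missing or invalid share is followed at once by the Claim phase. The holder of the winning ticket also receives the collateral of the lowest-numbered defaulter. All other collateral is returned. If no ticket is posted, everything is refunded. Honest players never default, so Definition 1 holds.

Modify the functionality in the same way. It collects and returns the collateral, and a request for a raffle must name a corrupted player. That player's collateral goes to $P_i$ whenever $p^{(i)}$ is paid.

The simulator now posts the honest shares on the ledger, and takes $\tau$ to be the round of the default. As before, the adversary has seen the pattern up to $\tau$, all honest players have completed the rounds before $\tau$, and settlement is ruled out before honest tickets are posted. Lemmas 2 and 3 therefore apply unchanged.

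In a protected raffle, the expected final payout of an honest $P_j$ is now at least

$$\min(p_j,s_j)+\frac{\alpha_j\,(G+\varepsilon V)}{1+\varepsilon}\ \ge\ \min(p_j,s_j)+\alpha_jG\ =\ p_j.$$

Defining $X$ as in Corollary 1 gives (1) and (2). ∎

## V. Theoretical Limits

### A. Rounds, Collateral and Risk

We use a game $\Gamma_{k,m}$ in which $k$ secret winners share the pot. There are $n=km$ players with unit stakes, so $V=km$. They are divided into $k$ blocks of size $m$. A *slate* $W$ contains one player from each block.

Identify slates with distinct elements of a prime field $\mathbb F$ with $|\mathbb F|>\max(2^\lambda,m^k)$. Each input lies in $\mathbb F^3$. If the inputs sum to $(W,z,z^3+Wz)$ for a slate $W$ and some $z$, the outcome is $W$. Its members then receive $m$ each, and the others receive nothing. Otherwise the outcome is $\mathtt{invalid}$ and the stakes are returned.

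The triple is the manipulation detection code of Cramer *et al.* [23]. *Playing on $W$* means that $z$ is uniform and the inputs are uniform additive shares of this triple.

**Theorem 3.** *Fix $k\ge2$, $N\ge1$ and $\varepsilon\ge0$. There is a constant $K=K(k,N,\varepsilon)$ such that the following holds for every $m\ge2$ and every $N$-round protocol for $\Gamma_{k,m}$ with collateral $\varepsilon V$, in the model of §II.*

1. *If the protocol has loss at most $\nu$, then*
$$\nu\ \ge\ \frac{1-1/k}{S_N(k\varepsilon)}-\frac K{\sqrt m}.$$
2. *For every $\lambda$ there are disjoint slates $W,W'$, a player $j\in W$, and an efficient adversary corrupting everybody else, with two properties. On $W'$, the protocol ends normally with probability at least $1-K/\sqrt m$. On $W$, where $P_j$ is owed $m$, it receives more than $\sqrt m$ with probability at most $1/k+K/\sqrt m$.*

In our raffle a winner of $\Gamma_{k,m}$ takes all the profit with probability $1/k$, and otherwise keeps only its stake. The second part says that, for large $m$, no protocol pays every winner a significant amount noticeably more often.

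We first show that an adversary which lets the protocol finish on one slate must pay the winner on another.

**Lemma 4.** *Suppose the protocol has loss at most $\nu$, and the adversary corrupts everybody except $P_j$. If $P_j$ outputs $W'$ with probability at least $1-\delta$ when playing on $W'$, then on any slate $W\ni j$,*

$$\mathbb E[u_j]\ge m(1-\nu-\delta)-\mathrm{negl}(\lambda).$$

*Proof.* The corrupted inputs $x_C$ are uniform and independent of the slate and of $z$. So the pair $(x_C,X)$ from Definition 2 is also independent of both. When $X$ is an input vector, let $\Delta\in\mathbb F^3$ be its sum minus the sum of $x_C$. Let $a$ be the probability that $X$ is an input vector with $\Delta=0$. It is the same on all slates.

On a slate $U$, the shifted triple passes the check only if

$$3\Delta_2z^2+(3\Delta_2^2+\Delta_1)z+\Delta_2^3+(U+\Delta_1)\Delta_2-\Delta_3=0.$$

For $\Delta\ne0$ this is a nonzero polynomial in $z$ of degree at most 2. The outcome is then $\mathtt{invalid}$, except with probability $2/|\mathbb F|$.

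Averaging (1) over the inputs for $W'$ gives $1-\delta\le a+\nu+\mathrm{negl}(\lambda)$. Averaging (2) over the inputs for $W$ gives $\mathbb E[u_j]\ge am-\mathrm{negl}(\lambda)$. ∎

*Proof of Theorem 3.* Constants in $O(\cdot)$ depend only on $k$, $N$ and $\varepsilon$. Put $Q=V+(k-1)\varepsilon V$, so that

$$Q/m-1=(k-1)(1+k\varepsilon).\tag{3}$$

*Backup payouts.* Fix a slate $W$. Consider an all-honest execution on arbitrary inputs, with all random tapes fixed. For $j\in W$ and $0\le r\le N$, let $b_j(r)$ be the final payout of $P_j$ in the following continuation: the players in $W\setminus\{j\}$ fall silent after round $r$, and all others follow the protocol.

By Definition 1, each silent player ends with at least $-\varepsilon V$. The other payouts are therefore nonnegative and sum to at most $Q$.

The contract is public and deterministic. Hence $b_j(r)$ can be computed efficiently from its state and the states of the non-silent players after round $r$. Define

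$$t_j=\min\{r:\ b_j(r)>\sqrt m\},\qquad\theta_j=\min_{i\in W\setminus\{j\}}t_i,$$

where the minimum of the empty set is $\infty$.

*Choice of $W$.* Fix any slate $W'$, and draw $W$ uniformly among the slates disjoint from it. Fix an execution on $W'$, a round $r$, a block, and the members of $W$ in the other blocks. These determine the continuation.

In that continuation at most $Q/\sqrt m$ players receive more than $\sqrt m$. The remaining member of $W$ is uniform among $m-1$ players. Summing over rounds and blocks, and averaging, we find a slate $W$ with

$$\sum_{j\in W}\Pr_{W'}[t_j\le N]\ \le\ \delta:=\frac{k(N+1)Q}{(m-1)\sqrt m}=O(m^{-1/2}).\tag{4}$$

Here the subscript names the slate on which the game is played. Fix this $W$. From now on, probabilities refer to playing on $W$.

The value $b_j(0)$ depends only on the inputs and tapes of a proper subset of the players. These have the same law on $W$ and on $W'$. Hence

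$$\sum_{j\in W}\Pr[t_j=0]\le\delta.\tag{5}$$

By correctness $b_j(N)=m$ on $W$, so every $t_j$ is at most $N$. Let $F(r)=\Pr[\min_j t_j\le r]$. Then $F(0)\le\delta$ and $F(N)=1$.

*The attacks.* For $j\in W$ and $r\in[N]$, the adversary $\mathsf A_{j,r}$ corrupts everybody except $P_j$ and runs them honestly. In each round $\ell\le r$, it first looks at the messages of $P_j$, or at its own dealer outputs if $\ell=1$. It then computes $b_i(\ell)$ for all $i\in W\setminus\{j\}$. It can do so because $P_j$ is silent in these continuations. It computes the values $b_i(0)$ at the start.

As soon as one of these values exceeds $\sqrt m$, it silences $W\setminus\{j\}$, beginning with the current round. If this happens in round 1 or at the start, it aborts the dealer. The other corrupted players continue as honest players would after such a silence.

Thus $P_j$ receives $b_j(\max(\theta_j-1,0))$ if $\theta_j\le r$. Otherwise the execution is the honest one.

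By (4), on $W'$ the attack is triggered with probability at most $\delta$. On $W$, a triggered attack leaves $P_j$ more than $\sqrt m$ only if $t_j=0$ or the event

$$D_j=\{t_j<\theta_j\le r\}$$

occurs. The events $D_j$ are disjoint, and each implies $\min_i t_i\le r-1$. So

$$D:=\sum_{j\in W}\Pr[D_j]\le F(r-1).\tag{6}$$

*Part 2.* For $r=N$ the attack is always triggered on $W$. By (5) and (6), the probabilities that $P_j$ receives more than $\sqrt m$ against $\mathsf A_{j,N}$ sum to at most $1+\delta$. One of them is at most $(1+\delta)/k$, as required.

*Part 1.* Lemma 4, applied to $\mathsf A_{j,r}$, gives

$$m(1-\nu-\delta)-\mathrm{negl}(\lambda)\ \le\ m\Pr[\theta_j>r]+\sqrt m+Q\big(\Pr[D_j]+\Pr[t_j=0]\big).$$

We rearrange, divide by $m$, sum over $j\in W$ and use (5). There are finitely many choices of $(W,j,r)$, so for large $\lambda$ the negligible terms are absorbed:

$$\sum_{j\in W}\Pr[\theta_j\le r]\ \le\ k\nu+\frac Qm\,D+O(m^{-1/2}).$$

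If $t_i\le r$ for some $i$, then $\theta_j\le r$ for the $k-1$ indices $j\ne i$. On the event $D_i$ we also have $\theta_i\le r$. The left side is therefore at least $(k-1)F(r)+D$. With (3) and (6) this yields

$$F(r)\ \le\ (1+k\varepsilon)\,F(r-1)+\frac{k\nu}{k-1}+O(m^{-1/2}).$$

Iterating from $F(0)\le\delta$ to $F(N)=1$ gives

$$1\le\frac{k\nu}{k-1}\,S_N(k\varepsilon)+O(m^{-1/2}),$$

which is the first claim. ∎

**Corollary 2.** *Work in the model of §II, and assume unforgeable signatures.*

1. *Let $N\ge6$. The infimum of all $\nu$ such that every cash game has an $N$-round protocol with collateral $0$ and loss at most $\nu$ lies in $[1/N,\ 1/(N-4)]$.*
2. *Let $\varepsilon>0$ and $0<\nu<1$. The least $N$ such that every cash game has an $N$-round protocol with collateral $\varepsilon V$ and loss at most $\nu$ satisfies*
$$\frac{\log(1+\varepsilon/\nu)}{\log(1+2\varepsilon)}\ \le\ N\ \le\ \frac{\log(1+\varepsilon/\nu)}{\log(1+\varepsilon)}+4.$$

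*Proof.* The protocol $\Pi_{R,0}$ has $R+4$ rounds, which gives the first upper bound. The second follows from Theorem 2 and $S_R(\varepsilon)=((1+\varepsilon)^R-1)/\varepsilon$.

For the lower bounds, let $m\to\infty$ in Theorem 3. In the first case we then let $k\to\infty$. In the second we take $k=2$, which gives $\nu\ge\varepsilon/((1+2\varepsilon)^N-1)$. ∎

### B. Multi-Stage Games

Our protocol chooses when each player learns about the outcome. In a multi-stage game the rules make that choice, and they may inform a loser first.

Consider $n\ge3$ players with unit stakes. In the first stage, a winner $w$ is drawn uniformly from $\{2,\dots,n\}$ and revealed only to $P_1$. In the second stage, $P_w$ receives the pot. A protocol *respects the stages* if, at some fixed round of an honest execution, $P_1$ knows $w$ while the joint views of $P_2,\dots,P_n$ for different $w$ are computationally indistinguishable.

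In the ideal game, each of $P_2,\dots,P_n$ expects at least its stake, whether the game is played or cancelled in advance.

**Theorem 4.** *Suppose a polynomial-round protocol for this game, in the model of §II, respects the stages and has collateral $c$. If each of $P_2,\dots,P_n$ expects at least its stake, up to a negligible error, against a corrupted $P_1$, then $c\ge(n-1)^2-n$.*

*Proof.* Let $b_2,\dots,b_n$ be the final payouts when $P_1$ falls silent after the first stage. They are nonnegative and sum to at most $n+c$. They are efficiently computable from the views of $P_2,\dots,P_n$, which hide $w$. Hence

$$\mathbb E[b_w]\le\frac{n+c}{n-1}+\mathrm{negl}(\lambda).$$

So for some $j$ we have $\mathbb E\big[b_j\mathbf 1[w=j]\big]\le(n+c)/(n-1)^2+\mathrm{negl}(\lambda)$.

Let $P_1$ fall silent exactly when $w=j$. If $w\ne j$, the protocol completes and $P_j$ receives nothing. The last bound is therefore a bound on $\mathbb E[u_j]$. Since $\mathbb E[u_j]\ge1-\mathrm{negl}(\lambda)$, the claim follows as $\lambda\to\infty$. ∎

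## VI. Conclusions and Open Problems

### A. Lessons Learnt

Penalty protocols insure every player against the largest profit it might have made. In a one-shot cash game the actual profits are already funded by the losers' stakes. The difficulty is to route that money after an abort, when the contract does not know who won. The ticket stream does this in expectation, without collateral and at the optimal worst-case rate.

Large collateral still has two uses. It makes compensation certain (compare Theorem 3), and it supports games whose rules reveal information early (Theorem 4).

### B. Open Problems

*More rounds than players.* Theorem 3 is informative only when $n$ is large compared with the number of rounds. We do not know whether zero collateral and negligible loss are possible for all games with $\mathrm{poly}(n,\lambda)$ rounds.

*Particular multi-stage games.* Theorem 4 concerns one specially built game. It does not decide how much collateral interactive poker needs.

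*Several assets.* The raffle treats all profit as interchangeable. It covers cash-settled trading, but not exchanges of assets that players value differently.

## References

[1] D. Friolo, F. Massacci, C. N. Ngo, D. Venturi. Cryptographic and financial fairness. *IEEE Trans. Inf. Forensics Secur.* 17, 2022. arXiv:2207.10780.

[2] R. Cleve. Limits on the security of coin flips when half the processors are faulty. STOC 1986.

[3] M. Andrychowicz, S. Dziembowski, D. Malinowski, Ł. Mazurek. Secure multiparty computations on Bitcoin. IEEE S&P 2014.

[4] I. Bentov, R. Kumaresan. How to use Bitcoin to design fair protocols. CRYPTO 2014.

[5] R. Kumaresan, I. Bentov. How to use Bitcoin to incentivize correct computations. CCS 2014.

[6] R. Kumaresan, T. Moran, I. Bentov. How to use Bitcoin to play decentralized poker. CCS 2015.

[7] I. Bentov, R. Kumaresan, A. Miller. Instantaneous decentralized poker. ASIACRYPT 2017.

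[8] C. Baum, B. David, R. Dowsley. Insured MPC: Efficient secure computation with financial penalties. FC 2020.

[9] A. Miller, I. Bentov. Zero-collateral lotteries in Bitcoin and Ethereum. arXiv:1612.05390.

[10] M. Bartoletti, R. Zunino. Constant-deposit multiparty lotteries on Bitcoin. BITCOIN Workshop 2017.

[11] Q. Kniep, R. Wattenhofer. Tyche: Collateral-free coalition-resistant multiparty lotteries with arbitrary payouts. Preprint, 2024.

[12] J. Lindstrøm, K. K. Chalkias, L.-A. Phan. Multiplayer lotteries without advanced cryptography. arXiv:2612.32948.

[13] K.-M. Chung, Y. Guo, W.-K. Lin, R. Pass, E. Shi. Game theoretic notions of fairness in multi-party coin toss. TCC 2018.

[14] S. D. Gordon, C. Hazay, J. Katz, Y. Lindell. Complete fairness in secure two-party computation. *J. ACM*, 2011.

[15] T. Moran, M. Naor, G. Segev. An optimally fair coin toss. *J. Cryptology*, 2016.

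[16] S. D. Gordon, J. Katz. Partial fairness in secure two-party computation. *J. Cryptology*, 2012.

[17] A. Beimel, Y. Lindell, E. Omri, I. Orlov. $1/p$-secure multiparty computation without honest majority and the best of both worlds. CRYPTO 2011.

[18] G. Kol, M. Naor. Games for exchanging information. STOC 2008.

[19] R. L. Rivest. Electronic lottery tickets as micropayments. FC 1997.

[20] A. R. Choudhuri, M. Green, A. Jain, G. Kaptchuk, I. Miers. Fairness in an unfair world: Fair multiparty computation from public bulletin boards. CCS 2017.

[21] R. Canetti. Universally composable security: A new paradigm for cryptographic protocols. FOCS 2001.

[22] R. Canetti, Y. Lindell, R. Ostrovsky, A. Sahai. Universally composable two-party and multi-party secure computation. STOC 2002.

[23] R. Cramer, Y. Dodis, S. Fehr, C. Padró, D. Wichs. Detection of algebraic manipulation with applications to robust secret sharing and fuzzy extractors. EUROCRYPT 2008.
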